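# How Many Fixed Masks Does Soft Stability Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Jin et al. (2025) study the soft stability of feature attributions under Bernoulli masking, an average over $2^n$ masks, and note that their analysis does not readily carry over to de-randomized smoothing. We determine how far the number of masks can be reduced. The masks are fixed in advance, and each keeps at least a $\lambda$ fraction of the features. For every classifier, adding $r$ random features to a randomly padded explanation should move the smoothed score by more than $\gamma$ with probability at most $\varepsilon$. We prove that the optimal number of masks is asymptotic to

$$\frac{\log(1/\varepsilon)}{J(\gamma)}\cdot\frac{\log r}{\log(1/\lambda)},\qquad J(\gamma)=\mathrm{kl}\Big(\tfrac{1+\gamma}{2}\,\Big\|\,\tfrac12\Big),$$

when $r\to\infty$ and then $\varepsilon\to0$. The lower bound holds for $n\ge r^2$. An explicit construction attains it once $n$ exceeds a power of $r$ that depends on $\lambda,\gamma,\varepsilon$. In contrast, preserving the variance reduction theorem of Jin et al. requires exponentially many masks, and we find the exact exponent.

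## 1 Introduction

A feature attribution explains a prediction by selecting some of the input features. Such an explanation is hard to trust if revealing a few more features changes the model's output. Stability guarantees rule out this behavior, and smoothing provides them without assumptions on the model.

Xue, Alur and Wong [1] introduced multiplicative smoothing (MuS), which averages the model over masks that keep each feature with probability $\lambda$. Their certificate depends only on these marginals. They can therefore use a short fixed list of masks and evaluate the smoothed model exactly. However, the certified radius is at most $1/(2\lambda)$.

Jin, Xue, You, Goel and Wong [2] introduced *soft stability*, which asks that most additions of features preserve the output. In experiments with random attributions and 32 sampled masks, they find that mild smoothing improves it well beyond that radius. Their theory concerns the full Bernoulli distribution, and their Appendix C.1 points out the gap between this theory and de-randomized smoothing.

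Each mask costs one forward pass. In this work we ask how many masks a soft stability guarantee requires if, like the MuS certificate, it must hold for every classifier. We consider explanations padded with random features, since no such guarantee is possible for a fixed small explanation (Section 2.2). Our contributions are as follows.

**Every fixed list needs logarithmically many masks.** For large $r$ and $n\ge r^2$, we construct a classifier that makes groups of about $\log_{1/\lambda}r$ masks vote together and reverses all these votes when $r$ features are added. The de-randomization of [1] fails for $\gamma<\lambda$ with any number of masks (Section 3).

**Balanced masks attain the lower bound.** When $n$ is a sufficiently large power of $r$, an explicit scheme matches the leading constant as $\varepsilon\to0$. The proof uses a new Shearer-type inequality. For fixed $\varepsilon$, the order $\log r$ is attained already for $n\ge r^{2+c}$ (Section 4).

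**Variance reduction cannot be de-randomized efficiently.** The variance reduction factor proved in [2] requires exponentially many masks. A subexponential list asymptotically achieves only the factor implied by its marginals (Section 5).

## 2 Background and Overview

We first define mask schemes and their instability, and then state the main result. Logarithms are natural, and binary vectors are identified with sets. We write $\mathrm{KL}$ for relative entropy and $\mathrm{kl}(u\|p)=\mathrm{KL}(\mathrm{Bern}(u)\|\mathrm{Bern}(p))$.

### 2.1 Smoothing with Fixed Masks

Following [2], we fix a model and an input and regard a class score as a function $h:\{0,1\}^n\to[0,1]$ of the revealed features. We call $h$ a classifier.

**Definition 1 (Mask Scheme).** A *scheme of size $N$* is a distribution $\mathcal D$ supported on at most $N$ masks $z\subseteq[n]$. It has *keep rate* $\lambda$ if each of these masks has at least $\lambda n$ elements. The smoothed classifier is
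$$M_{\mathcal D}h(\alpha)=\mathbb E_{z\sim\mathcal D}\,h(\alpha\cap z).$$

The masks may have unequal probabilities. We write $M_\lambda$ for the operator of $\mathcal D=\mathrm{Bern}(\lambda)^n$.

### 2.2 Soft Stability of Padded Explanations

Let $\Delta_r(\alpha)$ consist of the sets $\beta\supseteq\alpha$ with $|\beta\setminus\alpha|\le r$. We use the score-based stability rate of [2, Section 4]:
$$\tau_r(F,\alpha)=\Pr_{\beta\sim\Delta_r(\alpha)}\big[|F(\beta)-F(\alpha)|\le\gamma\big],$$
where $\beta$ is uniform.

No scheme with keep rate $\lambda$ stabilizes a fixed explanation of size $|\alpha|\le\lambda n/2$ for every classifier at large radii. Indeed, for $h(y)=\mathbf 1[y\not\subseteq\alpha]$, the smoothed score is $0$ at $\alpha$ and tends to $1$ in probability at $\beta$. We therefore randomize the explanation.

**Definition 2 (Instability of a Scheme).** Fix $q\in(0,1)$. Given $\alpha_0\subseteq[n]$ with $|\alpha_0|\le n/2$, the *padded explanation* $\alpha$ contains $\alpha_0$ and, independently with probability $q$, each feature of $V=[n]\setminus\alpha_0$. Denote its law by $\mu$, and set
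$$\mathrm{Inst}_r(\mathcal D)=\sup_{h,\alpha_0}\ \mathbb E_{\alpha\sim\mu}\big[1-\tau_r(M_{\mathcal D}h,\alpha)\big].$$

The set $\alpha_0$ may come from any attribution method. Our lower bounds use only $\alpha_0=\emptyset$, the Bernoulli version of the random attributions in [2].

**Conventions.** Outside Section 5 and Appendix C, asymptotic notation refers to $r\to\infty$ with $\lambda,q,\gamma$ and all other named constants fixed. It is uniform in the admissible $n$, $h$, $\alpha_0$ and schemes.

We always have $n\ge r^2$. With probability $1-o(1)$, the number $u$ of features outside $\alpha$ is $\Omega(n)$, so $\binom u{k-1}/\binom uk=O(r/n)$ for $k\le r$. At a cost of $o(1)$ in total variation, we thus assume that $S=\beta\setminus\alpha$ has exactly $r$ elements.

We also use the following fact. If $X\sim\mathrm{Bin}(D,q)$ and $B\in\{0,\dots,k\}$ is independent of $X$, then
$$d_{\mathrm{TV}}(X,X+B)=O(k/\sqrt D).\tag{1}$$
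This holds because a unit shift moves a unimodal law by its largest atom.

### 2.3 Summary of the Main Result

Define
$$L_r=\frac{\log r}{\log(1/\lambda)},\qquad J(\gamma)=\mathrm{kl}\Big(\tfrac{1+\gamma}2\,\Big\|\,\tfrac12\Big)=\frac{\gamma^2}2+O(\gamma^4).$$

**Theorem 3 (Optimal Number of Masks).** Fix $\lambda,q,\gamma,\xi\in(0,1)$. Let $N^*$ be the least size of a scheme with keep rate $\lambda$ and $\mathrm{Inst}_r\le\varepsilon$. For every sufficiently small $\varepsilon>0$, there are $C$ and $r_0$ such that, for $r\ge r_0$ and $n\ge r^C$,
$$(1-\xi)\frac{\log(1/\varepsilon)}{J(\gamma)}L_r\ \le\ N^*\ \le\ (1+\xi)\frac{\log(1/\varepsilon)}{J(\gamma)}L_r.$$
The lower bound needs only $n\ge r^2$.

*Proof.* For the lower bound, apply Theorem 6 below with $m=(1-\xi)\log(1/\varepsilon)/J(\gamma)$ and $\zeta=\xi J(\gamma)$. The instability is then at least $\varepsilon^{1-\xi^2}>\varepsilon$. For the upper bound, apply Theorem 7 with $m=\log(4/\varepsilon)/J(\gamma)$ and $C=4+m\log2/\log(1/\lambda)$. ∎

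The function $J$ is the large deviation rate for an average of fair signs. In this sense, the best list of $N$ masks is worth $N/L_r$ independent votes.

## 3 Limits of Smoothing with Fixed Masks

We begin with a function whose sign is almost surely reversed by adding $r$ features. Throughout this section $\alpha\sim\mathrm{Bern}(q)^n$ and $n\ge r^2$. Set
$$b=\lceil\log r\rceil,\qquad \ell=\lfloor bn/r\rfloor,\qquad \sigma_T(y)=(-1)^{\lfloor|y\cap T|/b\rfloor}.$$

**Lemma 4 (Square Wave).** If $|T|=\ell$, then $\Pr[\sigma_T(\alpha)=1]=\frac12+o(1)$ and $\Pr[\sigma_T(\beta)=-\sigma_T(\alpha)]=1-o(1)$.

*Proof.* Let $X=|\alpha\cap T|\sim\mathrm{Bin}(\ell,q)$, and note that $b/\sqrt\ell\to0$. Apply (1) with $B$ uniform on $\{0,\dots,2b-1\}$. It shows that $X\bmod 2b$ is within $o(1)$ of uniform, which proves the first claim.

Given $\alpha$, the count $|S\cap T|$ is hypergeometric, with variance at most its mean. That mean is $r(\ell-X)/(n-|\alpha|)$, which equals $b+o(1)$ in probability. With probability $1-o(1)$, the count is therefore within $b^{2/3}$ of $b$, while $X$ is farther than $b^{2/3}$ from every multiple of $b$. In that case adding $S$ raises $\lfloor X/b\rfloor$ by exactly one. ∎

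A parity would flip only half of the time. The square wave exploits the fact that features are only added, and this is what produces the sharp constant.

### 3.1 Limitations of the Existing De-randomization

The scheme of [1, Section 3.3] is *cyclic*. A seed gives each feature a position in $\mathbb Z_N$. Each of the $N$ equally likely masks keeps the features in one arc of $\lambda N$ positions, where $\lambda N$ is an integer.

**Proposition 5.** If $\gamma<\lambda$ and $n\ge r^2$, the cyclic scheme has $\mathrm{Inst}_r=1-o(1)$ for every size and seed.

*Proof.* Choose $\eta>0$ with $\lambda-3\eta>\gamma$, and let $a=\lceil\eta N\rceil$. Some arc of $a$ positions holds at least $\eta n$ features. Let $T$ consist of $\ell$ of them, and take $h=(1+\sigma_T)/2$.

At least $\lambda N-a+1$ masks cover this arc, at most $2(a-1)$ cover only part of it, and the rest miss it. Whenever $\sigma_T$ flips, the smoothed score moves by at least $\lambda-3(a-1)/N>\gamma$. ∎

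### 3.2 A Lower Bound for Every Scheme

**Theorem 6 (Lower Bound).** Fix $\lambda,q,\gamma\in(0,1)$ and $\zeta>0$. For every sufficiently large constant $m$, the following holds for all sufficiently large $r$ and all $n\ge r^2$. For every scheme $\mathcal D$ with keep rate $\lambda$ and size at most $mL_r$, there is a classifier $h$ such that $F=M_{\mathcal D}h$ satisfies
$$\Pr\Big[F(\alpha)>\tfrac{1+\gamma}2\ \text{ and }\ F(\beta)<\tfrac{1-\gamma}2\Big]\ge e^{-(J(\gamma)+\zeta)m}.$$

The failures are thus actual changes of the prediction at threshold $1/2$. The proof, in Appendix A, divides the masks into about $m$ groups that each share many more than $n/r$ features. The classifier infers the group from the masked input and evaluates a square wave on the shared features.

## 4 Attaining the Lower Bound

### 4.1 Balanced and Random Masks

Given masks $z^1,\dots,z^N$, the *pattern* of feature $i$ is
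$$x(i)=(z^1_i,\dots,z^N_i)\in\Omega=\{0,1\}^N.$$
Let $w=\lceil\lambda N\rceil+1$. The *balanced scheme* distributes the $n$ features as evenly as possible among the $\binom Nw$ patterns of weight $w$, and gives its $N$ masks equal probability. Every feature is kept with probability $w/N\le\lambda+2/N$, so the MuS certificate of [1] continues to apply with that parameter.

**Theorem 7 (Balanced Masks).** Fix $\lambda,q,\gamma\in(0,1)$ and $m>0$. Let $N=\lfloor mL_r\rfloor$ and $n\ge2^Nr^4$. For large $r$, the balanced scheme has keep rate $\lambda$, and
$$\mathrm{Inst}_r\le2e^{-J(\gamma)m}+o(1).$$

A weaker dependence on $m$ is available in much lower dimension.

**Theorem 8 (Random Masks).** Fix also $c>0$, and let $n\ge r^{2+c}$. Draw $N=\lfloor mL_r\rfloor$ independent masks from $\mathrm{Bern}(\lambda)^n$ and weight them equally. With probability $1-o(1)$, the resulting scheme satisfies
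$$\mathrm{Inst}_r\le\frac2{\gamma^2m}+o(1).$$

Drawing the masks with a slightly larger parameter ensures keep rate $\lambda$. Hence $N^*=\Theta(\log r)$ for every fixed small $\varepsilon$ whenever $n\ge r^{2+c}$. Both theorems are proved in Appendix B.

### 4.2 Challenges with Standard Tools and a New Inequality

The $N$ votes $h(\alpha\cap z^j)$ form a read-$k$ family with $k\approx\lambda N$. The standard tail bound for such families [3] has exponent proportional to $N/k\approx1/\lambda$, so it does not improve with $N$. The votes can indeed be strongly correlated.

However, only the part of each vote that is sensitive to small perturbations affects stability. These parts turn out to behave like a read-$k$ family with $k\approx L_r$. The reason is the following inequality.

Let $\pi=\mathrm{Bern}(\lambda)^N$ on $\Omega$, and let $O_j=\{x:x_j=0\}$. Let $R_s\subseteq\Omega$ be the set of points hit by a Poisson process of intensity $s\pi$.

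**Lemma 9 (Shearer-Type Inequality).** Let $G:2^\Omega\to\mathbb R$ be monotone and submodular, with $G(\emptyset)=0$. For $s\ge1$,
$$\sum_{j=1}^N\mathbb E\big[G(R_s\cup O_j)-G(O_j)\big]\le t(s)\,G(\Omega),\qquad t(s)=\frac{\log s}{\log(1/\lambda)}+\frac1{1-\lambda}.$$

*Proof.* For $X\subseteq\Omega$, let $X^{[j]}$ consist of the points that agree in their first $j$ coordinates with some point of $X$. Then $X=X^{[N]}\subseteq\dots\subseteq X^{[0]}$. For all $s>0$, define
$$\phi_j(s)=\mathbb E\,G(R_s^{[j-1]}\cup O_j)-G(O_j),\qquad\Phi=\sum_j\phi_j.$$

We have $X^{[j]}\cup O_j=(X\setminus O_j)^{[j-1]}\cup O_j$. By Poisson thinning, the set of $(j-1)$-prefixes of $R_s\setminus O_j$ has the same law as that of $R_{\lambda s}$. Therefore
$$\mathbb E\,G(R_s^{[j]}\cup O_j)-G(O_j)=\phi_j(\lambda s).\tag{2}$$
Since $G$ is monotone and submodular, it follows that
$$\phi_j(s)-\phi_j(\lambda s)\le\mathbb E\big[G(R_s^{[j-1]})-G(R_s^{[j]})\big].$$
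Summing over $j$ gives
$$\Phi(s)-\Phi(\lambda s)\le\mathbb E\,G(R_s^{[0]})\le\min(1,s)\,G(\Omega).$$

As $\Phi(s)\to0$ when $s\to0$, a second telescoping sum yields
$$\Phi(\lambda s)\le G(\Omega)\sum_{i\ge1}\min(1,\lambda^is)\le t(s)\,G(\Omega).$$
Finally, $R_s\subseteq R_s^{[j]}$, so by (2) the sum in the lemma is at most $\Phi(\lambda s)$. ∎

## 5 The Cost of Variance Reduction

Let $\alpha\sim\mathrm{Bern}(q)^n$ and $z\sim\mathcal D$ be independent, and let $Y=\alpha\cap z$. With $H$ the binary entropy, define
$$\rho(x)=\frac{x(1-q)}{1-xq},\qquad\psi(x)=H(xq)-xH(q).$$
For Bernoulli masks, the variance reduction theorem of [2, Appendix A.3], with $p=\lambda q$, states that
$$\mathrm{Var}\,M_\lambda h(\alpha)\le\rho(\lambda)\,\mathrm{Var}\,h(Y).$$

We say that a sequence of schemes *achieves factor* $c$ if, as $n\to\infty$,
$$\mathrm{Var}\,M_{\mathcal D}h(\alpha)\le c\,\mathrm{Var}\,h(Y)+o(1)$$
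uniformly over classifiers $h$. Every scheme that keeps each feature with probability $\lambda$ achieves factor $\lambda$, by the variance drop lemma [4]. The improvement from $\lambda$ to $\rho(\lambda)$ is expensive.

**Theorem 10.** Fix $\lambda,q\in(0,1)$. Consider sequences of schemes of size $N$ with $\mathbb E|z|=(\lambda+o(1))n$.

1. If $\log N=o(n)$, no factor below $\lambda$ is achieved.
2. Achieving factor $\rho(\lambda)$ requires $\log N\ge(\psi(\lambda)-o(1))n$.
3. For every $\eta>0$, some sequence with $N=\lceil e^{(\psi(\lambda)+\eta)n}\rceil$ achieves factor $\rho(\lambda)$.

For example, when $\lambda=1/2$ and $q=1/4$, improving the factor from $1/2$ to $3/7$ takes about $2^{0.138n}$ masks. The proof is in Appendix C.

## 6 Related Work

**Smoothing and de-randomization.** Randomized smoothing [5] and randomized ablation [6] certify robustness by averaging over noise. Levine and Feizi [7] used dependent noise to compute such an average exactly, and [1] adapted their construction to masks. The closest work is [2], which supplies the definition of soft stability and the variance theorem. We know of no earlier bounds on the number of fixed masks needed for soft stability beyond the MuS radius.

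**Entropy inequalities.** Shearer's inequality [8] extends to general submodular functions [9]. Gavinsky, Lovett, Saks and Srinivasan [3] used it to prove read-$k$ tail bounds. Our passage from Lemma 9 to a tail bound follows their method of conditioning on the bad event and applying data processing. Their tight example also consists of groups of identical votes. Our grouping step uses the counting argument of Kővári, Sós and Turán [10].

**Channel resolvability.** The exponent $\psi(\lambda)$ is the mutual information between a mask bit and a masked feature. Theorem 10 adapts classical resolvability arguments [11, 12] and their operator form [13] to variance reduction.

## 7 Discussion, Future Work, and Conclusion

**Scope.** Our results are asymptotic and give no numerical certificates at the dimensions of the experiments in [2]. The classifier in Theorem 6 depends on the masks. If the masks are drawn independently of the classifier, Hoeffding's inequality approximates $M_\lambda h$ at any given point with a number of masks that does not depend on $r$. The factor $L_r$ arises from requiring one list to work for all classifiers.

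**Future work.** We have not determined the optimal dependence on $\varepsilon$ when $n$ is only slightly larger than $r^2$. Our lower bound also does not cover masks that depend on the explanation.

**Conclusion.** For padded explanations in sufficiently high dimension, soft stability at radius $r$ takes logarithmically many fixed masks, and balanced masks are asymptotically optimal. The stabilizing effect of smoothing can thus be de-randomized cheaply, although its variance reduction factor cannot.

## Appendix A: Proof of the Lower Bound

We prove Theorem 6, using $b$, $\ell$ and $\sigma_T$ from Section 3. Choose $\eta\in(0,1/4]$ so small that $\gamma'=(\gamma+\eta)/(1-\eta)<1$ and
$$(1+3\eta)(J(\gamma')+\eta)<J(\gamma)+\zeta.\tag{3}$$
Choose $\kappa\in(0,\lambda/2)$ with $(\lambda-2\kappa)^{1-\eta}\ge\lambda^{1-\eta/2}$. Assume $m\ge1/(\kappa\eta^2)$. The scheme has $N\le mL_r=O(\log r)$ masks.

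**Step 1: Recognizing the mask.** Join two masks if their Hamming distance is less than $2b$, and call the connected components *clusters*. The *core* of a cluster is the intersection of its masks. Following a spanning tree shows that every core has at least $\lambda n-2bN\ge(\lambda-\kappa)n$ features, for large $r$.

For an input $y$, let $\hat z(y)$ be a smallest mask containing $y$, if there is one. Let $\mathcal A$ be the event that $\alpha$ meets every difference $z\setminus z'$ of two masks that has at least $b$ elements. It fails with probability at most $N^2(1-q)^b=o(1)$.

Suppose $\mathcal A$ holds. Let $z$ be a mask, let $y$ be $\alpha\cap z$ or $\beta\cap z$, and put $z'=\hat z(y)$. Since $y\subseteq z'$, the set $\alpha$ misses $z\setminus z'$, so $|z\setminus z'|<b$. Since $|z'|\le|z|$, also $|z'\setminus z|<b$. Thus $\hat z(y)$ lies in the cluster of $z$.

**Step 2: Grouping the clusters.** Form a list in which a cluster of probability $p$ appears $\lceil\eta mL_rp\rceil$ times. The list has at most $(1+\eta)mL_r$ entries. Let $k=\lfloor(1-\eta)L_r\rfloor$.

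Consider any sublist with at least $k/\kappa$ entries, and let $a_i$ be the fraction of them whose core contains feature $i$. The average of the $a_i$ is at least $\lambda-\kappa$. If $k$ entries are sampled without replacement, all their cores contain $i$ with probability at least $(a_i-\kappa)_+^k$. By Jensen's inequality, some $k$ entries have cores with at least
$$n(\lambda-2\kappa)^k\ge n\lambda^{(1-\eta/2)L_r}=n\,r^{\eta/2-1}$$
features in common.

Remove such groups of $k$ entries until fewer than $k/\kappa$ entries remain. For large $r$, this creates at most $g_0=\lfloor(1+3\eta)m\rfloor$ groups. Assign each cluster to the first group that contains one of its entries. The unassigned clusters have total probability at most
$$\frac{k/\kappa}{\eta mL_r}\le\eta.$$
If $W_g$ is the probability assigned to group $g$, then $1-\eta\le\sum_gW_g\le1$.

For large $r$ we have $g_0\ell\le nr^{\eta/2-1}$. We can therefore greedily choose disjoint sets $T_g$ of size $\ell$, each inside the common features of its group. Every mask in a cluster assigned to $g$ contains $T_g$.

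**Step 3: The classifier.** Set $h(y)=(1+\sigma_{T_g}(y))/2$ if $\hat z(y)$ exists and its cluster is assigned to $g$. Set $h(y)=1/2$ otherwise. On $\mathcal A$,
$$F(y)=\frac12+\frac12\sum_gW_g\,\sigma_{T_g}(y)\qquad\text{for }y\in\{\alpha,\beta\}.$$
The number of groups is bounded, so Lemma 4 gives $F(\beta)=1-F(\alpha)$ with probability $1-o(1)$. The signs $\sigma_{T_g}(\alpha)$ are independent and asymptotically fair. The probability in the theorem is therefore at least
$$P\Big[\sum_{g=1}^{g_0}W_g\sigma_g>\gamma\Big]-o(1),\tag{4}$$
where $P$ is the law of independent fair signs and any missing weights are zero.

**Step 4: Anti-concentration.** Let $Q$ be the law of independent signs of mean $\gamma'$. Under $Q$, the weighted sum has mean at least $\gamma+\eta$ and is at most $1$. It therefore exceeds $\gamma$ with probability at least $\eta$.

The variable $\log(dQ/dP)$ is a sum of $g_0$ i.i.d. terms with $Q$-mean $J(\gamma')$. For large $m$, it is at most $g_0(J(\gamma')+\eta)$ with $Q$-probability at least $1-\eta/2$. Intersecting the two events gives
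$$P\Big[\sum_gW_g\sigma_g>\gamma\Big]\ge\frac\eta2e^{-g_0(J(\gamma')+\eta)}.$$
By (3), this is at least $2e^{-(J(\gamma)+\zeta)m}$ for large $m$, whatever the weights. Taking $r$ large in (4) completes the proof. ∎

## Appendix B: Proofs of the Upper Bounds

Fix $h$ and $\alpha_0$. Write $f_j(y)=h(y\cap z^j)$ and $F=\frac1N\sum_jf_j$. We use the $q$-biased Fourier basis $(\chi_T)_{T\subseteq V}$, which is orthonormal under $\mu$ [14, Chapter 8].

### B.1 The Law of the Perturbation

Add the elements of $S$ in random order, obtaining $\alpha=\alpha^{(0)}\subset\dots\subset\alpha^{(r)}=\beta$.

**Lemma 11.** Suppose $n/r^2\to\infty$.

(a) There is an event $\mathcal E$ of probability $1-o(1)$, determined by $|\alpha|$, on which $n-|\beta|=\Omega(n)$ and for which
$$\Pr[\mathcal E,\ \alpha^{(i)}=y]\le(1+o(1))\mu(y)\qquad\text{for all }y\text{ and }0\le i\le r.$$

(b) Up to $o(1)$ in total variation, $(\alpha,\beta)$ can be generated as follows. Choose a uniform $r$-set $S\subseteq V$ and an independent $y\sim\mu$. Put $\alpha=y\setminus S$ and $\beta=y\cup S$.

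*Proof.* Let $v=|V|\ge n/2$, and let $p$ be the mass function of $\mathrm{Bin}(v,q)$.

(a) Choose $\omega\to\infty$ with $\omega r/\sqrt n\to0$. Let $\mathcal E$ be the event that $|\alpha\cap V|$ is within $\omega\sqrt n$ of $qv$. On this window, enlarged by $r$,
$$\frac{p(k)}{p(k+1)}=\frac{(k+1)(1-q)}{(v-k)q}=1+O(\omega/\sqrt n).$$
Hence $p(k)/p(k+i)=1+o(1)$ for $k$ in the window and $i\le r$. The claim follows because $\alpha^{(i)}\cap V$ is uniform given its size.

(b) In both experiments, $(\alpha\cap V,S)$ is a uniform disjoint pair given $|\alpha\cap V|$. This size has law $\mathrm{Bin}(v,q)$ in one and $\mathrm{Bin}(v-r,q)$ in the other. Apply (1). ∎

### B.2 Balanced Masks

Let $\lambda'=w/N$, so that $\lambda+1/N\le\lambda'\le\lambda+2/N$. For large $r$ we have $\lambda'<1$, and each mask keeps at least
$$\lambda'(n-2^N)\ge(\lambda+1/N)(1-r^{-4})n\ge\lambda n$$
features.

We apply Lemma 9 with $\lambda'$ in place of $\lambda$, so that $\pi=\mathrm{Bern}(\lambda')^N$, and with $s=rN^2$. Then
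$$t(s)/N=1/m+o(1).\tag{5}$$
Since $w$ is the mode of $\mathrm{Bin}(N,\lambda')$, each pattern of weight $w$ has $\pi(x)\ge1/\big((N+1)\binom Nw\big)$. Consequently, for every $x\in\Omega$,
$$|\{i:x(i)=x\}|\le2(N+1)\,n\,\pi(x).\tag{6}$$

For $X\subseteq\Omega$, let $A_X$ be the operator that averages, under $\mu$, over all features whose pattern lies in $X$. Define
$$U=\mathbb E_{R_s}[A_{R_s}F],$$
which takes values in $[0,1]$. We show that $F$ concentrates around $U$ and that $U$ is stable.

**Lemma 12.** For every probability measure $\nu\ll\mu$,
$$\mathrm{kl}(\mathbb E_\nu F\,\|\,\mathbb E_\nu U)\le\frac{t(s)}N\,\mathrm{KL}(\nu\|\mu).$$

*Proof.* Let $\nu_X$ and $\mu_X$ be the marginals on the features whose pattern lies in $X$, and let $K(X)=\mathrm{KL}(\nu_X\|\mu_X)$. This function is monotone, with $K(\emptyset)=0$. Because $\mu$ is a product measure, $K$ is an additive function minus an entropy, and is therefore supermodular. Thus
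$$G(X)=K(\Omega)-K(\Omega\setminus X)$$
satisfies the hypotheses of Lemma 9, with $G(\Omega)=\mathrm{KL}(\nu\|\mu)$.

Put $Z_j=\Omega\setminus O_j$. For every $R\subseteq\Omega$, the chain rule gives
$$G(R\cup O_j)-G(O_j)=K(Z_j)-K(Z_j\setminus R)=\mathrm{KL}\big(\nu_{Z_j}\,\|\,\nu_{Z_j\setminus R}\otimes\mu_{Z_j\cap R}\big).$$
The function $f_j$ depends only on features with patterns in $Z_j$. Its means under the two measures on the right are $\mathbb E_\nu f_j$ and $\mathbb E_\nu A_Rf_j$. By data processing, the right side is at least $\mathrm{kl}(\mathbb E_\nu f_j\|\mathbb E_\nu A_Rf_j)$. Average over $j$ and $R=R_s$, and use the joint convexity of $\mathrm{kl}$ together with Lemma 9. ∎

**Lemma 13.** $\mathbb E|U(\beta)-U(\alpha)|=o(1)$.

*Proof.* Generate $(\alpha,\beta)$ as in Lemma 11(b), and let $X=x(S)$ be the set of patterns of the added features. Then $A_XU(\alpha)=A_XU(\beta)$.

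We claim that $(X,\alpha)$ and $(X,\beta)$ are each within $o(1)$ of $\mathrm{law}(X)\otimes\mu$ in total variation. Let $D_x$ and $k_x$ count the features of pattern $x$ in $V$ and in $S$. The patterns with $D_x<r^{5/2}$ account for at most $2^Nr^{5/2}\le nr^{-3/2}$ features of $V$. So $S$ avoids them with probability at least $1-2r^{-1/2}$.

Condition on counts $(k_x)$ for which this happens. The restrictions of $\alpha\cap V$ to different patterns are independent, and each is uniform given its size. The same is true of $\beta\cap V$. The sizes have laws $\mathrm{Bin}(D_x-k_x,q)$ and $k_x+\mathrm{Bin}(D_x-k_x,q)$, respectively. By (1), the conditional laws of $\alpha$ and $\beta$ are within
$$\sum_{x:\,k_x>0}O(k_x/\sqrt{D_x})=O(r^{-1/4})$$
of $\mu$. This proves the claim, and hence
$$\mathbb E|U(\beta)-U(\alpha)|\le2\,\mathbb E_X\|U-A_XU\|_{L^2(\mu)}+o(1).$$

The operator $A_X$ annihilates $\chi_T$ if $X$ meets $x(T)$, and fixes it otherwise. With $\theta_T=\pi(x(T))$, we thus have $\widehat U(T)=e^{-s\theta_T}\widehat F(T)$. By (6) and $|V|\ge n/2$, the probability that $X$ meets $x(T)$ is at most $4r(N+1)\theta_T$. Parseval's identity now gives
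$$\mathbb E_X\|U-A_XU\|_2^2\le\sum_T\widehat F(T)^2\,4r(N+1)\,\theta_Te^{-2s\theta_T}\le\frac{r(N+1)}s=o(1).\qquad∎$$

*Proof of Theorem 7.* Let $\mathcal B=\mathcal E\cap\{F(\beta)-F(\alpha)>\gamma\}$ and $\delta=\Pr[\mathcal B]$. We show that $\delta\le e^{-J(\gamma)m}+o(1)$, and may assume $\delta\ge e^{-J(\gamma)m}$.

Let $\nu_0$ and $\nu_1$ be the laws of $\alpha$ and $\beta$ given $\mathcal B$. By Lemma 11(a), both have density at most $(1+o(1))/\delta$ with respect to $\mu$. Put $u_i=\mathbb E_{\nu_i}F$ and $p_i=\mathbb E_{\nu_i}U$. Lemma 12 and (5) give
$$\mathrm{kl}(u_0\|p_0)+\mathrm{kl}(u_1\|p_1)\le\frac2m\log\frac1\delta+o(1).\tag{7}$$

We have $u_1-u_0>\gamma$. Since $\delta$ is bounded below, Lemma 13 gives $p_1-p_0=o(1)$. We use two elementary inequalities:
$$\mathrm{kl}(u\|p)\ge\theta u-\log(1-p+pe^\theta),$$
$$(1-p+pe^\theta)(1-p+pe^{-\theta})=1+2p(1-p)(\cosh\theta-1)\le\cosh^2(\theta/2).$$
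Take $\theta=2\operatorname{artanh}\gamma$. Apply the first inequality to $(u_1,p_1)$ with $\theta$ and to $(u_0,p_0)$ with $-\theta$. By the second, the left side of (7) is at least
$$\theta\gamma-2\log\cosh(\theta/2)-o(1)=2J(\gamma)-o(1).$$
Hence $\log(1/\delta)\ge J(\gamma)m-o(1)$. Exchanging $\nu_0$ and $\nu_1$ gives the same bound for a decrease of more than $\gamma$. ∎

### B.3 Random Masks

*Proof of Theorem 8.* Let
$$D=\frac n{r^2\log r},\qquad k=\Big\lceil\frac{\log(8r^2\log r)}{\log(1/\lambda)}\Big\rceil=(2+o(1))L_r.$$
The intersection of any $k$ given masks has binomial size with mean at most $D/8$. Some $k$ masks share at least $D$ features with probability at most $N^k(e/8)^D$, which is $o(1)$ since $D\ge r^c/\log r$. Assume that no $k$ masks do. This condition does not involve $h$ or $\alpha_0$.

Split $F=F_{<D}+F_{\ge D}$ by Fourier degree. A set $T$ with $|T|\ge D$ lies in fewer than $k$ masks, and $\widehat{f_j}(T)=0$ unless $T\subseteq z^j$. By Cauchy–Schwarz,
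$$\|F_{\ge D}\|_2^2\le\frac k{N^2}\sum_j\mathrm{Var}\,f_j\le\frac k{4N}=\frac{1+o(1)}{2m}.$$
Lemma 11(a) then gives
$$\mathbb E\big[\mathbf 1_{\mathcal E}(F_{\ge D}(\beta)-F_{\ge D}(\alpha))^2\big]\le2/m+o(1).$$

For the low-degree part, write $\partial_ag(y)=g(y\cup\{a\})-g(y\setminus\{a\})$. On $\mathcal E$, each added feature is uniform among $\Omega(n)$ candidates. Using Lemma 11(a) again,
$$\mathbb E\big[\mathbf 1_{\mathcal E}(F_{<D}(\alpha^{(i+1)})-F_{<D}(\alpha^{(i)}))^2\big]\le O(1/n)\sum_{a\in V}\|\partial_aF_{<D}\|_2^2=O(D/n).$$
By the triangle inequality, the $r$ steps together have $L^2$ norm $O(r\sqrt{D/n})=o(1)$ on $\mathcal E$. Thus $\mathbb E[\mathbf 1_{\mathcal E}(F(\beta)-F(\alpha))^2]\le2/m+o(1)$, and Markov's inequality finishes the proof. ∎

## Appendix C: Proof of the Variance Bounds

We prove Theorem 10. Here asymptotic notation refers to $n\to\infty$.

**Parts 1 and 2.** Suppose factor $c$ is achieved. Define
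$$\Lambda_i=\Pr[z_i=1\mid Y_{<i}],\qquad h_i(Y)=\mathbb E[\alpha_i\mid Y_{\le i}],\qquad\rho_i=\mathbb E\rho(\Lambda_i),$$
with $h_i=0$ off the support of $Y$. The bit $\alpha_i$ is independent of $(z,Y_{<i})$. Given $Y_{<i}$, the function $h_i$ therefore equals $1$ with probability $q\Lambda_i$, and equals $q(1-\Lambda_i)/(1-q\Lambda_i)$ otherwise. It follows that
$$\mathrm{Cov}\big(\alpha_i,M_{\mathcal D}h_i(\alpha)\big)=\mathrm{Var}\,h_i(Y)=q(1-q)\rho_i.$$
By Cauchy–Schwarz, $\mathrm{Var}\,M_{\mathcal D}h_i(\alpha)\ge q(1-q)\rho_i^2$. Hence $\rho_i\le c+o(1)$ uniformly in $i$.

Let $\Lambda=\Lambda_I$ for an independent uniform index $I$. Then $\mathbb E\Lambda=\lambda+o(1)$ and $\mathbb E\rho(\Lambda)\le c+o(1)$. The bits $Y_i$ are independent given $z$, so the chain rule for mutual information gives
$$\log N\ge \mathrm{I}(z;Y)=\sum_i\mathbb E\big[H(q\Lambda_i)-\Lambda_iH(q)\big]=n\,\mathbb E\psi(\Lambda).\tag{8}$$

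The function $\psi$ is continuous, vanishes at $0$ and $1$, and is positive between them. If $\log N=o(n)$, then (8) forces $\Lambda$ to concentrate near $\{0,1\}$, where $\rho(x)=x$. So $c\ge\lambda$, which proves Part 1.

Since $\rho''\ge2q(1-q)$ on $[0,1]$, we have
$$\mathbb E\rho(\Lambda)\ge\rho(\mathbb E\Lambda)+q(1-q)\,\mathrm{Var}\,\Lambda.$$
If $c=\rho(\lambda)$, then $\Lambda\to\lambda$ in probability, and (8) proves Part 2.

**Part 3.** Draw $N$ independent masks from $\mathrm{Bern}(\lambda)^n$ and weight them equally. With probability $1-o(1)$, their average size is $(\lambda+o(1))n$.

Let $p_z$ be the law of $\alpha\cap z$ for fixed $z$, let $p=\mathrm{Bern}(\lambda q)^n$, and let $B=e^{(\psi(\lambda)+\eta/2)n}$. Define $X_z:L^2(p)\to L^2(\mathrm{Bern}(q)^n)$ by
$$X_zh(\alpha)=h(\alpha\cap z)\,\mathbf 1\big[p_z(\alpha\cap z)\le Bp(\alpha\cap z)\big].$$
Then $\|X_z\|\le\sqrt B$. The matrix Hoeffding inequality [15, Theorem 1.3], applied to self-adjoint dilations, states that i.i.d. $2^n\times2^n$ matrices of norm at most $\sqrt B$ satisfy
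$$\Pr\Big[\Big\|\frac1N\sum_jX_{z^j}-\mathbb EX_z\Big\|\ge a\Big]\le2^{n+1}e^{-Na^2/(32B)}.$$
For $a=1/n$, this probability is $o(1)$.

For a Bernoulli mask, $\log(p_z(Y)/p(Y))$ is a sum of $n$ i.i.d. terms of mean $\psi(\lambda)$. The indicator in $X_z$ therefore vanishes with probability $o(1)$ over $(\alpha,z)$. By Markov's inequality, with probability $1-o(1)$ over the masks, removing the indicator changes both the empirical and the expected operator by $o(1)$ in $L^2$ on every $[0,1]$-valued $h$. We conclude that, with probability $1-o(1)$,
$$\sup_{h:\{0,1\}^n\to[0,1]}\|M_{\mathcal D}h-M_\lambda h\|_2=o(1).$$

Apply this to $h$ and to $h^2$. Both $\mathrm{Var}\,M_{\mathcal D}h(\alpha)$ and $\mathrm{Var}\,h(Y)$ are then within $o(1)$ of their values under Bernoulli masking. The variance reduction theorem of [2], stated in Section 5, gives factor $\rho(\lambda)$. ∎
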